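# Nearly Tight Bounds on the Cost of Overlapping Batches in Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Overlapping batches cost almost nothing in simulation, but in stochastic programming each batch is an optimization problem. We bound the work needed to compute the optimal values of any fixed family of batches of $m$ i.i.d. observations, each with mean absolute error at most $\epsilon\le m^{-1/2}$. For Lipschitz convex costs on a bounded convex set, accessed through scenario values and subgradients, the worst-case number of evaluations is governed by an explicit function of the covering numbers of the family. Our upper and lower bounds agree up to factors, in cost and accuracy, that are polynomial in the dimension and in logarithms. This agreement requires a dimension at least the squared logarithm of the total size of the batches. Under maximal overlap, and up to such factors, one evaluation per observation suffices down to accuracy $m^{-3/4}$ and no further. Below $m^{-3/2}$, no method improves on solving every batch from scratch. We also give nearly matching bounds on the number of complete solves for bounded costs on finite feasible sets.

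**Keywords:** Overlapping batches; Sample average approximation; Oracle complexity; Warm starts; Optimality gap estimation

## 1 Introduction

Meketon and Schmeiser [1984] asked whether overlapping batch means give "something for nothing." For sample means they do, since the variance estimator improves and each new batch takes one update. Love and Bayraksan [2015] carried the statistical gain over to the assessment of solution quality in stochastic programs. They observed that each batch now requires an optimization, and they proposed two remedies: partial overlap and warm starts. In this paper we bound, from both sides, how much any black-box remedy can save.

Consider the stochastic program

$$z^*=\min_{x\in X}F(x),\qquad F(x)=\mathbb Ef(x,\xi).\tag{SP}$$

Let $\xi^1,\xi^2,\dots$ be i.i.d. copies of $\xi$, and write $f_i=f(\cdot,\xi^i)$. A *batching plan* $\mathcal S$ is a family of $m$-element sets with union $\{1,\dots,n\}$, fixed before sampling. For a batch $S$, define

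$$F_S=\frac1m\sum_{i\in S}f_i,\qquad z_S=\min_XF_S,\qquad G_S=F_S-z_S.$$

Thus $G_S(\hat x)$ is the usual estimator of the optimality gap of a candidate $\hat x$. Nonoverlapping batches, overlapping batches, subsample bagging and the jackknife all use the values $z_S$ of some plan.

The *nonoverlap* $\bar\gamma(S,T)=|S\setminus T|/m$ is a metric on batches. Let $N(\gamma)$ be the size of a smallest $\gamma$-cover, that is, a subfamily with a member within distance $\gamma$ of every batch. The central quantity is

$$W(\epsilon)=\sup_{\gamma\ge\epsilon\sqrt m}N(\gamma)\min\Big\{m,\ \frac{\gamma}{\epsilon^2\sqrt m}\Big\}.\tag{1}$$

It is nonincreasing in $\epsilon$ and at least $m$.

Suppose that $X\subset\mathbb R^d$ is convex with diameter at most one and that the costs are convex and 1-Lipschitz. Let $Q_d(\epsilon)$ be the worst-case expected number of scenario evaluations needed to compute each $z_S$ with mean absolute error at most $\epsilon\le m^{-1/2}$. Our main result is that, for every plan,

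$$\max\{n,\ W(\Lambda'\epsilon)/C\}\ \le\ Q_d(\epsilon)\ \le\ n+\Lambda W(\epsilon/\Lambda).\tag{2}$$

Here $C$ is an absolute constant, $\Lambda=Cd\log^2(m/\epsilon)$ and $\Lambda'=Cd^4(m|\mathcal S|)^{14/\sqrt d}$. The lower bound requires $d\ge9$ and $m\ge6400$. The factor $\Lambda'$ is polynomial in $d$ once $d\ge\log^2(m|\mathcal S|)$. We do not assume smoothness, strong convexity or a unique solution.

Table 1 gives the consequence for maximal overlap.

| Accuracy $\epsilon=m^{-a}$ | Evaluations per observation |
|---|---|
| $1/2\le a\le3/4$ | $1$ |
| $3/4\le a\le1$ | $m^{2a-3/2}$ |
| $1\le a\le3/2$ | $m^{a-1/2}$ |
| $a\ge3/2$ | $m$ |

Table 1: Worst-case cost of maximal overlap, up to factors $m^{o(1)}$, when $2m\le n\le m^{O(1)}$, $d\to\infty$ and $d=m^{o(1)}$.

The form of (1) has a simple explanation. Two batches at distance $\gamma$ have objectives that differ by about $\sqrt{\gamma/m}$. Yet their solutions are, on average, $\gamma/\sqrt m$-optimal for each other. The nonlinear part of the cost between these solutions is nonnegative, so its variance is also at most of order $\gamma/\sqrt m$. Estimating it takes $\gamma/(\epsilon^2\sqrt m)$ scenarios. The main difficulty in the upper bound is to make this reasoning uniform over data-dependent approximate solutions. For the lower bound, we build a program that forces a separate estimate for most members of a $\gamma$-separated family.

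We review related work in §2 and define a multilevel procedure in §3. In §4 we prove (2) and a counterpart for finite feasible sets. We apply the bounds to particular plans in §5 and conclude in §6.

## 2 Background

### 2.1 Overlapping Multiple Replications Procedure

The multiple replications procedure of Mak et al. [1999] averages $G_S(\hat x)$ over disjoint batches. With maximal overlap, the overlapping version (OMRP) of Love and Bayraksan [2015] uses the $n_b=n-m+1$ batches $S_j=\{j,\dots,j+m-1\}$. Let $x_j^*$ minimize $F_{S_j}$, and let $B(i)=\{j:i\in S_j\}$. The estimators are

$$\bar G=\frac1n\sum_{i=1}^n\frac1{|B(i)|}\sum_{j\in B(i)}[f_i(\hat x)-f_i(x_j^*)],\qquad VG=\frac{\sum_j(G_{S_j}(\hat x)-\bar G)^2}{(n/m-1)\,n_b}.$$

The confidence interval is $[0,I]$, where $I=\bar G+t\sqrt{VG}$ and $t$ is a Student quantile.

Lam and Qian [2018] obtain bounds from many resampled problems. He and Lam [2024] find the best intervals for a given number of model runs. They charge one unit per run, whereas we study the work that runs can share.

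### 2.2 Solving Related Sampled Problems

Sharing work between sampled problems is established practice. It appears in stochastic decomposition [Higle and Sen, 1996], in sequential sampling [Pasupathy and Song, 2020], and in the reuse of Benders dual solutions across replications [Kothari and Luedtke, 2024]. For smooth problems, refits can be approximated by Taylor expansion [Giordano et al., 2019]. For a single finite sum, see Woodworth and Srebro [2016] and Chen et al. [2026].

The closest complexity result we know is due to Mavrothalassitis et al. [2024]. They treat the nested batches $\{1,\dots,i\}$ with smooth, strongly convex costs that need not be random. They find $\epsilon$-optimal solutions with $\tilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ gradients. They also exclude $O(n\epsilon^{-b})$, for $b<1/4$, within a restricted class of methods. Our bounds concern nonsmooth i.i.d. costs, every plan with equal batch sizes, and all adaptive randomized methods.

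Several ingredients have earlier sources. Carmon et al. [2023] combined nonnegative linearization errors with Bernstein's inequality. Subsampling such errors is the idea of variance-reduced gradient methods [Johnson and Zhang, 2013] and their nested versions [Zhou et al., 2018]. Our affine lower models follow Nemirovski et al. [2010] and Lan et al. [2012]. Random convex bumps with disjoint supports appear in Feldman [2016].

## 3 A Multilevel Procedure for Overlapping Batches

### 3.1 Cost of a Batching Plan

An *evaluation* takes an index $i\ge1$ and a point $y\in X$. It returns $f_i(y)$ and a subgradient $g(y,\xi^i)$, and hence the linearization

$$x\mapsto f_i(y)+g(y,\xi^i)^\top(x-y).$$

In a two-stage linear program, this is one second-stage solve. Indices above $n$ give fresh observations.

A procedure knows $X$, $\mathcal S$ and $\epsilon$, and may be adaptive and randomized. It learns about $f$ and $\xi$ only through evaluations. It is *$\epsilon$-accurate* on a class of programs if its outputs satisfy

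$$\mathbb E|\tilde z_S-z_S|\le\epsilon\qquad\text{for every }S\in\mathcal S$$

on every program in the class. Its cost is the supremum over the class of its expected number of evaluations.

### 3.2 Definition of the Procedure

Let $m\ge3$ and $0<\epsilon\le m^{-1/2}$. For an absolute constant $C_0\ge2$ chosen below, set

$$\lambda=\log(m/\epsilon),\qquad D=d\lambda,\qquad \kappa=\sqrt{D/m},\qquad \eta=\frac{\epsilon}{C_0\lambda},$$

$$J=\max\{0,\lfloor\log_2(m\eta/D)\rfloor\},\qquad \gamma_l=2^{J-l}\eta/\kappa\quad(0\le l\le J).$$

Put $q_0=m$ and $q_l=\lceil2^{J-l}D/\eta\rceil$ for $1\le l\le J$. Then $J\le\lambda$, $q_l\le m$ and $(J+1)\eta\le\epsilon\le\kappa$.

A *model of size $q$* is a function $M=a+\frac1q\sum_{t=1}^q\phi_t$, where $a$ is a known affine function and each $\phi_t$ is one of the $f_i$. To *solve* a model is to run the method of Lemma 3 below with tolerance $\eta$. This returns a point and affine functions $\psi_t\le\phi_t$, so that

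$$M=\Big(a+\frac1q\sum_t\psi_t\Big)+B,\qquad B=\frac1q\sum_t(\phi_t-\psi_t).$$

To *thin* a solved model to size $q'$ is to replace $B$ by the average of $q'$ of its terms, drawn uniformly with replacement.

The procedure has five steps.

1. Run $m$ steps of the projected stochastic subgradient method on fresh observations, with step size $m^{-1/2}$. Call the query points $y_1,\dots,y_m$.
2. For each $i\le n$, choose one of these points uniformly and independently. Let $\ell_i$ be the linearization of $f_i$ there. Write $L_S=\frac1m\sum_{i\in S}\ell_i$.
3. For $0\le l\le J$, fix a smallest $\gamma_l$-cover $\mathcal N_l$, and put $\mathcal N_{J+1}=\mathcal S$. Give each member of $\mathcal N_{l+1}$ a parent in $\mathcal N_l$ within distance $\gamma_l$.
4. Solve the model $F_P$ for each $P\in\mathcal N_0$. Then, for $l=1,\dots,J$ and each $P\in\mathcal N_l$ with parent $T$, thin the parent's model to size $q_l$, add $L_P-L_T$, and solve the result.
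5. For $S\in\mathcal S$ with parent $P\in\mathcal N_J$, let $M$ be the parent's model and $\tilde x_S$ its returned point. Output $\tilde x_S$ and $\tilde z_S=(M+L_S-L_P)(\tilde x_S)$.

Step 5 requires no further evaluations.

## 4 Theoretical Results

We first control the linearization errors and the stability of batch solutions. We then prove the two bounds in (2), and finally drop convexity.

### 4.1 Assumptions

**A1** The observations are i.i.d.

**A2** The set $X\subset\mathbb R^d$ is compact and convex, with diameter at most one. Each $f(x,\xi)$ is integrable. The measurable map $g$ satisfies $|g|\le1$ and
$$f(x,\xi)\ge f(y,\xi)+g(y,\xi)^\top(x-y)\qquad(x,y\in X).$$

**A2′** The set $X$ has at most $2^d$ elements, and $|f|\le1$.

We define $Q_d(\epsilon)$ as the infimum of the costs of $\epsilon$-accurate procedures on the class A1–A2. Assumption A2′ is used only in §4.6.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the supremum norm on $X$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

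Adding to $f$ a function of $\xi$ alone shifts $\tilde z_S$ and $z_S$ equally. In analyzing the procedure we may therefore assume that $f(x_0,\xi)=0$ at some fixed $x_0\in X$. Then $|f|\le1$.

### 4.2 Linearized Counterparts

Put $\delta=e^{-10\lambda}$. Let $X'\subset X$ be a $1/m$-net with $|X'|\le(3m)^d$, so that $\log(2|X'|/\delta)\le CD$.

**Lemma 1.** *Let $\phi_1,\dots,\phi_q$, with $q\le m$, be i.i.d. random 2-Lipschitz functions from $X$ to $[0,2]$, with mean $\bar\phi$.*

*(i) For $0<\theta\le1$, with probability at least $1-\delta$,*
$$\Big|\sum_t(\phi_t-\bar\phi)\Big|\le\theta q\bar\phi+CD/\theta\quad\text{on }X.$$

*(ii) For fixed $w\in\mathbb R^q$, the bound $\|\sum_tw_t(\phi_t-\bar\phi)\|\le C\sqrt D\,|w|$ holds with probability at least $1-\delta$, and also in expectation.*

*Proof.* At a fixed point, the variance of $\phi_t$ is at most $2\bar\phi$. With probability at least $1-2e^{-s}$, Bernstein's inequality bounds the left side of (i) by
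$$2\sqrt{q\bar\phi s}+4s/3\le\theta q\bar\phi+3s/\theta.$$
Take a union bound over $X'$. Moving to a nearest net point changes each side by at most a constant.

For (ii), use Hoeffding's inequality on $X'$. The discretization error is at most $4|w|$. The norm never exceeds $2\sqrt m\,|w|$, so the bound in expectation follows. ∎

Part (ii), applied to $1+f_i$, gives $\|F_S-F\|\le C\kappa$ in both senses.

Let $r_i=f_i-\ell_i$ and $R_S=F_S-L_S$. Given the points of Step 1, the $r_i$ are i.i.d. and 2-Lipschitz, with values in $[0,2]$. Denote their conditional mean by $\bar r$.

**Lemma 2.** *Under A1–A2, with probability at least $1-\delta$, we have $\bar r\le F-z^*+C\kappa$ on $X$.*

*Proof.* Let $\bar g(y)=\mathbb Eg(y,\xi)$. Since $F(y_t)\ge z^*$,
$$\bar r(x)\le F(x)-z^*+\frac1m\sum_t\bar g(y_t)^\top(y_t-x).$$
Let $g_t$ be the subgradient observed at $y_t$. Summing the inequalities
$$|y_{t+1}-x|^2\le|y_t-x|^2-2m^{-1/2}g_t^\top(y_t-x)+1/m$$
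gives $\frac1m\sum_tg_t^\top(y_t-x)\le m^{-1/2}$.

The terms $(\bar g(y_t)-g_t)^\top(y_t-x)$ are martingale differences, bounded by 2 and 2-Lipschitz in $x$. Azuma's inequality on $X'$ bounds their average by $C\kappa$ on all of $X$, with probability at least $1-\delta$. ∎

**Lemma 3.** *Under A2, let $M$ be a model of size $q$, and let $0<\eta\le1/2$. With at most $Cqd\log((1+|\nabla a|)/\eta)$ evaluations, one can find a point $\tilde x$, the value $M(\tilde x)$, and convex combinations $\psi_t$ of linearizations of $\phi_t$, such that*

$$M(\tilde x)\le\min_XM+\eta,\qquad 0\le B\le M-\min_XM+\eta.\tag{3}$$

*Proof.* Run the center-of-gravity method in the affine hull of $X$. At step $k$, evaluate every $\phi_t$ at the centroid $x_k$ of the current set. This gives a subgradient $g_k$ of $M$. Discard the points $x$ with $g_k^\top(x-x_k)>0$. If the linearization of $M$ is constant on $X$, then $x_k$ and this one linearization give (3). Otherwise the volume is multiplied by at most $1-1/e$ [Grünbaum, 1960].

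Put $\tau=\eta/(1+|\nabla a|)$. Stop at the first $k$ with $(1-1/e)^k<\tau^d$, and let $\tilde x$ be the best query point. For any $x\in X$, a comparison of volumes shows that some $y\in(1-\tau)x+\tau X$ was discarded, say at step $k$. Since $|y-x|\le\tau$,
$$M(x_k)+g_k^\top(x-x_k)\ge M(\tilde x)-\eta.$$
By the minimax theorem, one convex combination of these affine functions is at least $M(\tilde x)-\eta$ throughout $X$. Use its weights to define each $\psi_t$. Then $M\ge M-B\ge M(\tilde x)-\eta$, which gives (3). ∎

Each $\phi_t-\psi_t$ is 2-Lipschitz with values in $[0,2]$, so Lemma 1 applies to thinning.

### 4.3 Stability under Overlap

The next identity measures the quality of a warm start and needs no convexity. Its proof is the exchange argument that links stability to generalization [Shalev-Shwartz et al., 2010].

**Lemma 4.** *Suppose A1 holds and $f$ is bounded. If $x_T\in X$ is a symmetric function of the observations in $T$, then*
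$$\mathbb EG_S(x_T)=\mathbb EG_T(x_T)+\bar\gamma(S,T)\,\mathbb E[F(x_T)-F_T(x_T)].$$

*Proof.* For $i\notin T$, independence gives $\mathbb Ef_i(x_T)=\mathbb EF(x_T)$. For $i\in T$, symmetry gives $\mathbb Ef_i(x_T)=\mathbb EF_T(x_T)$. Average over $i\in S$ and use $\mathbb Ez_S=\mathbb Ez_T$. ∎

The points produced by our procedure depend on several batches, so we also need a uniform statement. Define
$$\Omega(S,T)=\max_X(G_T-2G_S)\ge0.$$

**Lemma 5.** *Under A1–A2, $\mathbb E\Omega(S,T)\le C\big(\bar\gamma(S,T)\kappa+D/m\big)$.*

*Proof.* Take $m$ independent pairs $(f_i,f_i')$ of independent scenario costs. Put
$$h_i=\frac{f_i'-f_i}2,\qquad V_a=\sum_{i=1}^m\Big(a_ih_i-\frac{f_i+f_i'}2\Big),\qquad a\in\mathbb R^m.$$
The $i$th summand is $-f_i$ when $a_i=1$, and $f_i'-2f_i$ when $a_i=3$. Let $a^*$ have $s=|S\setminus T|$ entries equal to 3 and the others equal to 1. Then $V_{a^*}$ has the law of $m(F_T-2F_S)$, and $V_{\mathbf 1}$ has the law of $-mF_S$. Since $\mathbb Ez_S=\mathbb Ez_T$,

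$$m\,\mathbb E\Omega(S,T)=\mathbb E\max_XV_{a^*}-\mathbb E\max_XV_{\mathbf 1}.\tag{4}$$

We smooth the maximum, as in Gaussian comparison arguments [Chatterjee, 2005]. Let
$$\Psi(a)=12\,\mathbb E\log\sum_{x\in X'}e^{V_a(x)/12}.$$
For $a\in[1,3]^m$, the function $V_a$ is $3m$-Lipschitz. Hence $|\Psi(a)-\mathbb E\max_XV_a|\le CD$.

Write $\langle\cdot\rangle_a$ and $\operatorname{Var}_a$ for the mean and variance under the distribution on $X'$ proportional to $e^{V_a/12}$. Then $\partial_i\Psi(a)=\mathbb E\langle h_i\rangle_a$. Exchanging $f_i$ and $f_i'$ shows that this derivative is odd in $a_i$. If $a(t)$ denotes $a$ with its $i$th entry replaced by $t$, it follows that

$$\partial_i\Psi(a)=\frac1{24}\int_{-a_i}^{a_i}\mathbb E\operatorname{Var}_{a(t)}(h_i)\,dt.\tag{5}$$

Fix $a\in[1,3]^m$ and $j\ne i$. Let $a^0$ be $a$ with entries $i$ and $j$ set to zero. Since $|h_i|,|h_j|\le1$, we have $\|V_{a(t)}-V_{a^0}\|\le6$. The ratio of the two distributions therefore lies in $[e^{-1},e]$. Their variances agree within the same factors, because a variance is a minimum of mean squared deviations.

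Under $a^0$ the pairs $i$ and $j$ are exchangeable, so
$$v:=\mathbb E\operatorname{Var}_{a^0}(h_i)=\mathbb E\operatorname{Var}_{a^0}(h_j).$$
By (5), both $\partial_i\Psi(a)$ and $\partial_j\Psi(a)$ lie in $[v/(12e),\,ev/4]$. Thus $\partial_i\Psi\le3e^2\partial_j\Psi$ for all $i,j$. Averaging over $j$ and using Lemma 1(ii),
$$\partial_i\Psi(a)\le\frac{3e^2}m\,\mathbb E\Big\langle\sum_jh_j\Big\rangle_a\le\frac{3e^2}m\,\mathbb E\Big\|\sum_jh_j\Big\|\le C\kappa.$$
Integration from $\mathbf 1$ to $a^*$ gives $\Psi(a^*)-\Psi(\mathbf 1)\le Cs\kappa$. Now apply (4). ∎

### 4.4 Upper Bound

**Theorem 1.** *Suppose A1–A2 hold, $m\ge3$ and $0<\epsilon\le m^{-1/2}$. For a suitable absolute constant $C_0$, the procedure of §3.2 satisfies*
$$\mathbb E|\tilde z_S-z_S|\le\epsilon,\qquad \mathbb EG_S(\tilde x_S)\le\epsilon\qquad(S\in\mathcal S).$$
*It uses at most $n+\Lambda W(\epsilon/\Lambda)$ evaluations, where $\Lambda=Cd\log^2(m/\epsilon)$. If $\eta\ge D/m$, then also $\mathbb E(\tilde z_S-z_S)^2\le C\kappa\epsilon$.*

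*Proof.* **Cost.** The added terms $L_P-L_T$ telescope along a chain of parents, and each thinning changes the slope of the affine part by at most 2. Hence $|\nabla a|\le2J+2$ in every model. By Lemma 3, a solve at level $l$ costs at most $CDq_l$.

Put $\epsilon_1=\eta/D^{3/4}$. For $0\le l\le J$,
$$\gamma_l\ge\epsilon_1\sqrt m,\qquad q_l\le\min\{m,\ 2^{J-l+1}D/\eta\}=\min\Big\{m,\ \frac{2\gamma_l}{\epsilon_1^2\sqrt m}\Big\}.$$
So $N(\gamma_l)q_l\le2W(\epsilon_1)$. The total cost is at most $n+m+CD(J+1)W(\epsilon_1)$, which gives the stated bound.

We now fix $S$ and bound the errors. The constants in this part do not depend on $C_0$.

**Accuracy when $\eta<D/m$.** Here $J=0$. Let $T$ be the parent of $S$. The point $x_T=\tilde x_S$ is a symmetric function of the observations in $T$, because the centroids depend only on averages over $T$. Lemma 4 gives
$$\mathbb EG_S(x_T)\le\eta+C\gamma_0\kappa\le C\eta.$$

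Next, $\tilde z_S-F_S(x_T)=(R_T-R_S)(x_T)$. Since $r_i\ge0$, the same exchange argument, conditional on Step 1, gives
$$\mathbb E|(R_T-R_S)(x_T)|\le\gamma_0\,\mathbb E[R_T(x_T)+\bar r(x_T)].$$
We have $F(x_T)-z^*\le2\|F_T-F\|+\eta$, so Lemma 2 gives $\mathbb E\bar r(x_T)\le C\kappa$. Lemma 1(ii) gives $\mathbb E\|R_T-\bar r\|\le C\kappa$. Both expected errors are therefore at most $C\eta$, which is at most $\epsilon$ for large $C_0$.

**Accuracy when $\eta\ge D/m$.** Let $P_0,\dots,P_J,P_{J+1}=S$ be the chain of parents. It is deterministic, and $\bar\gamma(P_k,P_l)\le2\gamma_k$ for $k<l$.

For $l\le J$, let $M_l$ be the model of $P_l$ and $B_l$ its residual average. Let $\Gamma_l$ be the change caused by thinning $M_{l-1}$. Put $M_{J+1}=M_J+L_S-L_{P_J}$ and $\Gamma_{J+1}=0$. Then $\tilde z_S=M_{J+1}(\tilde x_S)$, and

$$M_l-F_{P_l}=R_{P_0}-R_{P_l}+\sum_{k=1}^l\Gamma_k.\tag{6}$$

Write $G=G_S$ and $\theta_l=2^{l-J}/36$, so that $\sum_{l=1}^J\theta_l\le1/18$. Let $\mathcal E$ be the event on which the following hold:

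- the bound of Lemma 2;
- $\|F_{P_l}-F\|\le C\kappa$ for every $l$;
- Lemma 1(i), with $\theta=2^{-J}/16$, for the $r_i$ indexed by each of $P_0\setminus P_l$ and $P_l\setminus P_0$;
- Lemma 1(i), with $\theta=\theta_l$, for the thinning at each level $l$.

The last two are applied conditionally on Step 1 and on the solved parent model, respectively. Thus $\mathbb P(\mathcal E^c)\le(4J+7)\delta$.

On $\mathcal E$ we have $\bar r\le G+C\kappa$ and
$$|R_{P_0}-R_{P_l}|\le\frac{2^{-J}}8\,\bar\gamma(P_0,P_l)\,\bar r+\frac{C2^JD}m.$$
The coefficient of $\bar r$ is at most $\min\{1/8,\ \eta/(4\kappa)\}$, and $2^JD/m\le\eta$. Hence, for an absolute constant $C_1\ge1$,

$$|R_{P_0}-R_{P_l}|\le G/8+C_1\eta,\qquad |\Gamma_l|\le\theta_lB_{l-1}+C_1\eta.\tag{7}$$

Define
$$\Omega_l=\max\{\Omega(S,P_l),\Omega(P_l,S)\},\qquad \beta=2(J+2)C_1\eta+2\sum_{l=1}^J\theta_l\Omega_{l-1}.$$
We claim that on $\mathcal E$,

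$$|M_l-F_{P_l}|\le G/4+\beta\quad\text{on }X,\qquad 0\le l\le J+1.\tag{8}$$

This holds for $l=0$. Whenever it holds at a level $k\le J$, the inequalities $(G-\Omega_k)/2\le G_{P_k}\le2G+\Omega_k$ give

$$\tfrac14G-\tfrac12\Omega_k-\beta\ \le\ M_k-z_{P_k}\ \le\ \tfrac94G+\Omega_k+\beta.\tag{9}$$

By (3), we then have $B_k\le\frac94G+\frac32\Omega_k+2\beta+\eta$. If (8) holds at all levels below $l$, equations (6) and (7) yield
$$|M_l-F_{P_l}|\le\frac G4+\frac\beta9+(J+2)C_1\eta+\frac32\sum_{k=1}^J\theta_k\Omega_{k-1}\le\frac G4+\frac\beta9+\frac{3\beta}4.$$
This proves (8).

Compare $\tilde x_S$ with a minimizer of $F_S$, using (3) and (9) at level $J$. We obtain $\frac14G(\tilde x_S)\le\frac32\Omega_J+2\beta+\eta$. Together with (8) at level $J+1$, this gives

$$G(\tilde x_S)+|\tilde z_S-z_S|\le C(\Omega_J+\beta)\quad\text{on }\mathcal E.\tag{10}$$

By Lemma 5,
$$\mathbb E\Omega_l\le C(\gamma_l\kappa+D/m)\le C2^{J-l}\eta.$$
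So the right side of (10) has expectation at most $C(J+1)\eta$. This is at most $\epsilon/2$ for large $C_0$.

Outside $\mathcal E$, each error is at most $2J+3$, by (6) and $G\le1$. Since $J\le\lambda$, we have $(4J+7)(2J+3)^2\delta\le\epsilon^2/2$. The first-moment bounds follow.

Finally, on $\mathcal E$ we have $\Omega_l\le2\|F_{P_l}-F_S\|\le C\kappa$. The right side of (10) is then at most $C\kappa$, which gives the second-moment bound. ∎

### 4.5 Lower Bound

We construct a program in which well-separated batches usually select different solutions.

Fix an integer $p\ge2$ and a number $\gamma$ with $1/(2m)\le\gamma<1$. Let $\mathcal P\subset\mathcal S$ be a maximal subfamily whose pairwise distances exceed $\gamma$. It is a $\gamma$-cover, so $|\mathcal P|\ge N(\gamma)$. Put
$$K=\lceil100(m|\mathcal S|)^{1/p}\rceil,\qquad h=\frac{\sqrt\gamma}K,\qquad \mu=\frac{h^2}{10p\sqrt m},\qquad U=h\mathbb Z^p\cap[-3\sqrt p,3\sqrt p]^p.$$
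Then $|U|\le(9K\sqrt{pm})^p\le K^{p^2}$.

Let $\zeta^1,\zeta^2,\dots$ be independent and uniform on $[-1,1]^p$. Define
$$Y_S=m^{-1/2}\sum_{i\in S}\zeta^i,\qquad H_S(u)=m^{-1/2}\big(|u|^2-2u^\top Y_S\big).$$

**Lemma 6.** *There is a set of "good" batches in $\mathcal P$, determined by $\zeta^1,\dots,\zeta^n$, that contains each $S\in\mathcal P$ with probability at least $0.8$. The good batches have distinct points $u_S\in U$ such that*
$$H_S(u)\ge H_S(u_S)+\mu\qquad(u\in U,\ u\ne u_S).$$

*Proof.* Call $S$ good if:

- (a) every coordinate of $Y_S$ has absolute value at most $2\sqrt p$;
- (b) every coordinate is within $(1-\frac1{10p})h/2$ of $h\mathbb Z$;
- (c) for each other $T\in\mathcal P$, some coordinate of $Y_S-Y_T$ exceeds $h$ in absolute value.

By Chebyshev's inequality, (a) fails with probability at most $1/12$.

A sum of $k$ independent uniforms on $[-1,1]$ has a unimodal density, bounded by $1/\sqrt{2k}$ [Ball, 1986]. Each coordinate of $Y_S$ thus has a unimodal density bounded by one. Its density modulo $h$ is at most $1/h+2\le1.02/h$. So (b) fails with probability at most $0.102$.

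Each coordinate of $\sqrt m\,(Y_S-Y_T)$ is a sum of more than $2\gamma m$ such uniforms. It lies in $[-h\sqrt m,h\sqrt m]$ with probability at most $h/\sqrt\gamma=1/K$. The coordinates are independent, so (c) fails with probability at most $|\mathcal S|K^{-p}\le10^{-4}$. The three failure probabilities sum to less than $0.2$.

Let $u_S$ be the lattice point nearest to $Y_S$. By (a) it lies in $U$, and by (c) these points are distinct. By (b), every other lattice point has squared distance from $Y_S$ larger by at least $h^2/(10p)$. Since $\sqrt m\,H_S(u)=|u-Y_S|^2-|Y_S|^2$, the result follows. ∎

**Theorem 2.** *For every plan with $m\ge6400$, every $d\ge9$ and every $\epsilon>0$,*
$$Q_d(\epsilon)\ge\max\{n,\ cW(\Lambda'\epsilon)\},\qquad \Lambda'=Cd^4(m|\mathcal S|)^{14/\sqrt d}.$$

*Proof.* First let $f(x,\xi)=\xi$, with $\xi$ uniform on $\{-L,L\}$. On the event that an observation $i\in S$ is never evaluated, the conditional mean error for $z_S$ is at least $L/m$. This event therefore has probability at most $m\epsilon/L$. Letting $L\to\infty$ gives $Q_d(\epsilon)\ge n$.

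Terms of (1) with $\gamma\ge1$ are at most $m\le n$. Terms with $\gamma<1/(2m)$ are at most the term at $1/(2m)$. It remains to treat $1/(2m)\le\gamma<1$ with $\gamma\ge\Lambda'\epsilon\sqrt m$.

**The program.** Use the construction above with $p=\lfloor\sqrt d\rfloor-1$. Then $p\ge\max\{2,\sqrt d/2\}$ and $p^2+p+2\le d$. By the choice of its constant, we may make $\Lambda'$ exceed any fixed multiple of $(pK)^7$.

Give the points $u\in U$ distinct labels $v_u\in\{0,\dots,K-1\}^{p^2}$. Let $X$ be the convex hull of the points
$$x^u=(u,\ |u|^2,\ v_u,\ |v_u|^2).$$
Writing $x=(x_1,x_2,x_3,x_4)$ in the same blocks, set
$$\rho_u(x)=x_4-2v_u^\top x_3+|v_u|^2,\qquad c_u(x)=\max\{0,\ 1-3\rho_u(x)\}.$$
The function $\rho_u$ is affine, and $\rho_u(x^w)=|v_w-v_u|^2$. Hence $\rho_u+\rho_w\ge1$ on $X$ whenever $u\ne w$. At most one $c_u$ is positive at any point of $X$.

For $\xi=(\zeta,(b_u)_{u\in U})$, with $b_u\in\{0,1\}$, and for $0<\tau\le1$, define
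$$f(x,\xi)=m^{-1/2}x_2-2\zeta^\top x_1+\tau\sum_ub_uc_u(x).$$
This function is convex. Wherever $c_u$ vanishes, we take zero as its subgradient. An evaluation of $f_i$ at $x$ then involves the bit $b_u^i$ only if $c_u(x)>0$.

The diameter of $X$ is at most $C(pK)^2$, and the subgradients have norm at most $CpK$. After rescaling to satisfy A2, an $\epsilon$-accurate procedure has error at most $\nu\epsilon$ in the present units, where $\nu=C(pK)^3$.

Set
$$A=\frac{\mu}{12p^2K^2}=\frac{\gamma}{120p^3K^4\sqrt m},\qquad \Delta=80\max\Big\{\nu\epsilon,\ \frac A{\sqrt m}\Big\},\qquad \tau=\min\Big\{1,\ \frac{m\Delta^2}{640A}\Big\}.$$
The conditions on $\gamma$ and $m$ give $\Delta\le A$. Also $\tau\ge4A$.

Draw independent fair bits $\sigma_u$, which select the program. Given them, let the $b_u$ be independent of each other and of $\zeta$, with means $(A+\sigma_u\Delta)/\tau\le1/2$. It suffices to bound the cost averaged over this random program.

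**Each good batch tests one bit.** Let $S$ be good. Write $u=u_S$ and $\bar b=\frac1m\sum_{i\in S}b_u^i$. If a convex combination $x$ of the points $x^w$ gives weight $1-t$ to $x^u$, then $\rho_u(x)\le tp^2K^2$. By Lemma 6,
$$F_S(x)\ge H_S(u)+\tau\bar b+t(\mu-3p^2K^2\tau\bar b),$$
with equality when $t=0$. Therefore

$$z_S=H_S(u)+\tau\bar b\qquad\text{whenever }\tau\bar b\le4A.\tag{11}$$

Guess that $\sigma_u=1$ exactly when $\tilde z_S-H_S(u)>A+\Delta/2$. By (11), a wrong guess requires
$$|\tau\bar b-A-\sigma_u\Delta|\ge\Delta/4\qquad\text{or}\qquad|\tilde z_S-z_S|\ge\Delta/4.$$
By Chebyshev's inequality, the first event has conditional probability at most $32A\tau/(m\Delta^2)\le1/20$. By Markov's inequality, the second has probability at most $4\nu\epsilon/\Delta\le1/20$. Thus

$$\mathbb P\{S\text{ is good and the guess is wrong}\}\le0.1.\tag{12}$$

**Each test is expensive.** Let $Q_S$ count the evaluations at points where $c_{u_S}>0$, with $Q_S=0$ if $S$ is not good. The Kullback–Leibler divergence between Bernoulli laws with means $\pi_0$ and $\pi_1$ is at most $(\pi_1-\pi_0)^2/[\pi_1(1-\pi_1)]$. For the two laws of $b_u$, it is therefore at most
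$$\mathrm{kl}:=2\Delta^2/(A\tau).$$

Condition on $\zeta^1,\dots,\zeta^n$, with $S$ good. Give the procedure everything except $\sigma_u$ and the bits $b_u^i$, $i\ge1$. Each evaluation counted by $Q_S$ reveals at most one of these bits, and other evaluations reveal none. By the chain rule for adaptive sampling [Kaufmann et al., 2016], the divergence between the transcripts under $\sigma_u=0$ and $\sigma_u=1$ is at most
$$\mathrm{kl}\cdot\mathbb E[Q_S\mid\zeta,\sigma_u=0]\le2\,\mathrm{kl}\cdot\mathbb E[Q_S\mid\zeta].$$
By Pinsker's inequality, the conditional probability of a wrong guess is at least $\frac12-\frac12\sqrt{\mathrm{kl}\cdot\mathbb E[Q_S\mid\zeta]}$. Lemma 6, Jensen's inequality and (12) now give
$$0.1\ge0.4-\tfrac12\sqrt{\mathrm{kl}\cdot\mathbb EQ_S}.$$
Consequently,
$$\mathbb EQ_S\ge\frac{0.36}{\mathrm{kl}}\ge c\min\Big\{m,\ \frac A{(\nu\epsilon)^2}\Big\}\ge c\min\Big\{m,\ \frac\gamma{(\Lambda'\epsilon)^2\sqrt m}\Big\}.$$
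The points $u_S$ are distinct, so no evaluation is counted twice. Summing over $S\in\mathcal P$ completes the proof. ∎

### 4.6 Programs without Convexity

For integer programs it is natural to count complete solves. Under A2′, a *solve* minimizes any weighted average of finitely many $f_i$, and returns the first minimizer in a fixed order of $X$. Costs may be evaluated free of charge at returned solutions, and nowhere else. Let $Q_d'(\epsilon)$ be the infimum, over $\epsilon$-accurate procedures, of the worst-case expected number of solves.

**Theorem 3.** *Under A1 and A2′, every plan with $m\ge3$ satisfies*
$$Q_d'(\epsilon)\le N\big(\epsilon\sqrt{m/(2d)}\big).$$
*Let $p=\lceil\log(m|\mathcal S|)\rceil$. There is an absolute constant $C$ such that, if $d\ge9p^2$ and $Cp^3\epsilon\sqrt m<1$, then*
$$Q_d'(\epsilon)\ge\tfrac14N\big(Cp^3\epsilon\sqrt m\big).$$

*Proof.* For the upper bound, solve every batch in a cover of the stated radius. Output $\tilde z_S=F_S(x_T)$, where $T$ is a nearest solved batch. Hoeffding's lemma gives $\mathbb E\max_X(F-F_T)\le\sqrt{2d/m}$. Lemma 4 then gives $\mathbb E|\tilde z_S-z_S|\le\epsilon$.

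For the lower bound, apply Lemma 6 with $\gamma=\max\{Cp^3\epsilon\sqrt m,\ 1/(2m)\}$. Raising the radius to $1/(2m)$ does not change $N$. Now $K\le272$, so $|U|\le2^d$. Take $X=U$ and
$$f(u,\zeta)=m^{-1/2}|u|^2-2\zeta^\top u+\mu\sigma_u,$$
where independent fair bits $\sigma_u$ select the program. Division by $16p^2$ gives A2′. For good $S$, we have $z_S=H_S(u_S)+\mu\sigma_{u_S}$.

Given the $\zeta^i$, simulate a solve as follows. Sort $U$ by the objective without the term $\mu\sigma_u$, breaking ties in the fixed order. Read the bits in this order until a zero appears or the list ends. The required minimizer is among the points read, so the free evaluations involve no unread bit.

Each solve reads at most one new zero, and newly read bits are fair. By Wald's identity, the expected number of distinct bits read is at most twice the expected number of solves.

If $S$ is good and $\sigma_{u_S}$ is unread, the conditional mean error is at least $\mu/2$. This event has probability at most $32p^2\epsilon/\mu$, which is at most $0.3$ for large $C$. So each $S\in\mathcal P$ is good and has its bit read with probability at least $1/2$. These bits are distinct, and the expected number of solves is at least $|\mathcal P|/4$. ∎

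In this model, solving partially overlapping batches and evaluating their solutions on the remaining batches is optimal, up to the stated factors.

## 5 Results for Specific Plans

### 5.1 Cost of Common Plans

Table 2 evaluates (1) for four plans.

| Plan | Order of $n+W(\epsilon)$ |
|---|---|
| Nonoverlapping | $n$ |
| Maximally overlapping, $n\ge2m$ | $n\max\{1,\ \min\{m,\ \epsilon^{-1}m^{-1/2},\ \epsilon^{-2}m^{-3/2}\}\}$ |
| $k$ subsamples with pairwise nonoverlap above $1/4$, for $\epsilon\sqrt m\le1/4$ | $n+k\min\{m,\ \epsilon^{-2}m^{-1/2}\}$ |
| Leave-one-out, $n=m+1$ | $n$ if $\epsilon\ge m^{-3/2}$, and $n^2$ otherwise |

Table 2: The complexity function, up to absolute constants.

In every plan, $N(\gamma)=1$ for $\gamma\ge1$, and these radii contribute $m$ to $W$. The first row follows from $W\le m|\mathcal S|$. In the third row, $N(1/4)=k$. In the fourth, $N(\gamma)$ equals $n$ for $\gamma<1/m$ and equals 1 otherwise.

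For maximal overlap and $\gamma<1$,
$$N(\gamma)=\Big\lceil\frac{n-m+1}{2\lfloor\gamma m\rfloor+1}\Big\rceil,$$
which has order $n/(1+\gamma m)$. For $1/m\le\gamma<1$, the term in (1) thus has order $n\min\{1/\gamma,\ \epsilon^{-2}m^{-3/2}\}$. Smaller radii contribute at most a constant times the term at $1/m$. Taking $\gamma=\max\{\epsilon\sqrt m,1/m\}$, when this is below one, gives the second row.

**Corollary 1.** *Consider maximal overlap under A1–A2. Let $m\to\infty$, with $2m\le n\le m^{O(1)}$, $d\to\infty$ and $d=m^{o(1)}$. For fixed $a\ge1/2$,*
$$Q_d(m^{-a})=n\,m^{\chi(a)+o(1)},\qquad \chi(a)=\max\big\{0,\ \min\{1,\ a-\tfrac12,\ 2a-\tfrac32\}\big\}.$$

*Proof.* Both $\Lambda$ and $\Lambda'$ are $m^{o(1)}$. Apply Theorems 1 and 2 to the second row of Table 2. ∎

For fixed $d$, the upper bound is unchanged. For fixed $d\ge9$, the lower bound holds with its exponent reduced by $O(d^{-1/2})$.

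### 5.2 Computing the OMRP Interval

The lower bounds concern individual batch values. The OMRP interval combines many of them, so their average error can be estimated and removed.

**Corollary 2.** *Suppose A1–A2 hold with $d$ fixed. Let $m=\lfloor n^r\rfloor$ for a fixed $0<r<1$, and fix the confidence level. With $(2+o(1))n$ evaluations, one can compute $\tilde I$ such that $\mathbb E|\tilde I-I|=o(n^{-1/2})$. The bounds are uniform over programs and fixed candidates $\hat x$.*

*Proof.* We first replace $\bar G$ by $G^\circ=n_b^{-1}\sum_jG_{S_j}(\hat x)$. Put
$$w_i=\frac1{n|B(i)|}-\frac1{n_bm},\qquad \mu_{\hat x}=F(\hat x)-z^*.$$
Both estimators have total weight one, so
$$\bar G-G^\circ=\sum_j\sum_{i\in S_j}w_i\,[f_i(\hat x)-f_i(x_j^*)-\mu_{\hat x}].$$
We have $F(x_j^*)-z^*\le2\|F_{S_j}-F\|$. By Lemma 1(ii), the $j$th inner sum therefore has mean absolute value at most $C\sqrt D\,(\sum_{i\in S_j}w_i^2)^{1/2}$.

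Within $m$ places of either end of the sample, $|w_i|\le C/(n\min\{i,n+1-i\})$. Elsewhere $|w_i|\le C/n^2$. The square root is thus at most $C/(n\sqrt j)$ for the $j$th batch from either end, when $j\le m$. It is at most $C\sqrt m/n^2$ for the other batches. Summing gives
$$\mathbb E|\bar G-G^\circ|\le C\sqrt{Dm}/n=o(n^{-1/2}).$$
Replacing $\bar G$ by $G^\circ$ throughout changes $I$ by $O(|\bar G-G^\circ|)$.

Now evaluate all $n$ observations at $\hat x$, and run the procedure with $\epsilon=m^{-2/3}$. Since
$$W(\epsilon/\Lambda)\le m+Cn\Lambda^2m^{-1/6},$$
this takes $2n+o(n)$ evaluations in total. For large $n$ we have $\eta\ge D/m$. By Theorem 1, the errors $e_j=\tilde z_{S_j}-z_{S_j}$ then satisfy $\mathbb Ee_j^2\le C\sqrt D\,m^{-7/6}$.

Compute $\sqrt{VG}$ from the approximate batch gaps, centered at their own average. By the triangle inequality, its error is at most
$$\Big(\frac{2m}{n}\cdot\frac1{n_b}\sum_je_j^2\Big)^{1/2},$$
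whose expectation is $o(n^{-1/2})$.

To correct the center, draw $k=\lceil nm^{-13/12}\rceil$ batches uniformly with replacement, and solve each to accuracy $1/n$. By Lemma 3, this takes $O(km\log n)=o(n)$ evaluations. The average of their observed errors estimates $n_b^{-1}\sum_je_j$ with mean absolute error at most
$$\big(C\sqrt D\,m^{-7/6}/k\big)^{1/2}+1/n=o(n^{-1/2}).$$
Add this estimate to the average of the approximate batch gaps. ∎

## 6 Conclusions

For Lipschitz convex programs with i.i.d. data, the covering numbers of a batching plan govern its worst-case cost, up to the factors in (2). In the setting of Corollary 1, maximal overlap is essentially free down to accuracy $m^{-3/4}$, and sharing work stops helping at $m^{-3/2}$. In fixed dimension with $m=\lfloor n^r\rfloor$, the OMRP interval can be computed to within $o(n^{-1/2})$ with about two evaluations per observation.

These results count oracle calls and not arithmetic. The constants have not been optimized, and we report no experiments. Accuracy is measured in mean for each batch, rather than simultaneously for all batches. The lower bounds do not exclude further savings from known structure, such as fixed recourse. The sharp exponents in small fixed dimension, and the sharp dependence on $d$, are not determined here.
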